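\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Stability and Computational Cost of the Conditional Likelihood Ratio Test in Nonlinear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional likelihood ratio (CLR) test depends on the global minimum of a non-convex objective function, and grid searches can destroy its similarity and power. This paper determines, up to logarithmic factors, how much computation is needed to preserve both in nonlinear moment models, with no assumption on identification. We first consider the Gaussian experiment with continuous moments on a compact connected parameter space. An error $\delta$ in the statistic changes power by at most $C\delta^{\gamma}$, for every $\gamma<1$, where $C$ does not depend on the design. We then consider $T$ i.i.d.\ observations and a fixed number $q$ of parameters in a cube. The moment functions have bounded third moments, uniformly nonsingular variances, mean-square smoothness $r$, and expectations of smoothness $s\ge r$. We construct an asymptotically similar test whose power is, asymptotically and uniformly over designs, within any given tolerance of the Gaussian CLR power. It evaluates the moment function $T^{1+\max(q-2r,0)/(2s)}$ times, up to constant and logarithmic factors, and only $O(T)$ times when $r>q/2$. The exponent is optimal among all valid tests that access the data by evaluating the moment function, however adaptively.
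\end{abstract}

\section{Introduction}

Moreira (2003) introduces the conditional likelihood ratio (CLR) test for the homoskedastic linear instrumental variable (IV) model. Andrews, Moreira, and Stock (2006) find that its power is close to the envelope for two-sided invariant similar tests. Andrews and Mikusheva (2016) carry the construction to nonlinear moment conditions by conditioning on a process that is sufficient for the unknown mean function. Their statistic is the drop in the continuously updating GMM (CU--GMM) objective from the null value to its global minimum. That minimum must be found for the data, and again for every draw used to simulate the critical value.

Moreira and Sharifvaghefi (2026) show that this step matters for inference. A search over a deterministic grid can leave the test with vanishing size and power, even if the grid grows polynomially with the sample size $T$. In linear IV models the algebraic method of Moreira, Newey, and Sharifvaghefi (2026) removes the problem. For nonlinear models, Moreira and Sharifvaghefi (2026) leave two matters open. They suggest piecewise polynomial approximation, but note that the theory needed to justify it is missing. They also argue, without a formal result, that adaptive refinement and multi-start searches carry no uniform guarantee. This paper addresses both matters through three results.

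The first says how accurate an implementation must be. Consider the Gaussian experiment with continuous moments on a compact connected parameter space. Theorem \ref{thm:stability} shows that an error $\delta$ in the statistic changes power by at most $C\delta^\gamma$, for every $\gamma<1$. The constant depends only on $\gamma$, the level, and the number of moments. This is not a matter of continuity of the statistic: its conditional distribution can be concentrated on an interval much shorter than $\delta$, and the theorem is false without connectedness.

The second result is an implementation. Suppose the data are i.i.d., the $q$ parameters lie in a cube, and standard moment bounds hold. Let the moment function have smoothness $r$ in mean square, and let its expectation have smoothness $s\geq r$. Theorem \ref{thm:upper} gives a uniformly asymptotically similar test whose power is, asymptotically and uniformly over designs, within any given $\varepsilon$ of the Gaussian CLR power. The number of evaluations of the moment function, each at one observation and one parameter value, is of order
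\begin{equation}\label{eq:cost}
\begin{cases}
T & \text{if } r>q/2,\\
T(\log T)^4 & \text{if } r=q/2,\\
T^{1+(q-2r)/(2s)}\log T & \text{if } r<q/2.
\end{cases}
\end{equation}
The number of arithmetic operations, including all global minimizations, has the same order. For smooth moments, CLR power is therefore available at a constant multiple of the cost of the Anderson--Rubin (AR) test of Stock and Wright (2000). By comparison, a grid with mesh $T^{-1/2}$ costs $T^{1+q/2}$ evaluations.

The third result shows that the exponents in (\ref{eq:cost}) cannot be lowered. Theorem \ref{thm:lower} covers every valid test that accesses the data by evaluating the moment function, whether or not it resembles the CLR test. If its cost has a smaller exponent, there are designs in which it does no better than the AR test, while the CLR test attains the Neyman--Pearson bound. The same holds if it visits $o(T^{q/(2s)})$ parameter values. Adaptive grids and multi-start searches that compute the full-sample objective at each point thus need order $T^{1+q/(2s)}$ evaluations, and are never optimal.

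Several earlier contributions are close to ours. Andrews and Mikusheva (2016) prove that the statistic is locally Lipschitz in its arguments, and obtain similarity by assuming that its conditional distribution is continuous. We show that similarity holds without that assumption, outside one trivial case. Schlemper and Moreira (2026) invert tests by polynomial approximation, including in nonlinear models, and control the resulting coverage error. Our concern is power and cost, uniformly over designs. Forneron (2023) and Chen et al.\ (2025) give fast algorithms for GMM estimation under identification conditions, which we do not impose.

Our approximation of the moments adapts the multilevel method of Heinrich and Sindambiwe (1999) for integrals that depend on a parameter. The smoothness threshold $q/2$ already appears there, for the problem of recovering a function in the supremum norm. Their lower bound does not apply to tests, which need not recover any function. Ours uses the hidden-bump device of information-based complexity (Nemirovsky and Yudin, 1983).

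Section \ref{sec:setup} describes the model and the exact CLR test. Section \ref{sec:stability} studies the effect of numerical error on power. Section \ref{sec:cost} presents the implementation and the lower bound. Proofs are in the appendix.

\bigskip
\noindent\textbf{Notations:} $|x|$ is the Euclidean norm of a vector and $\|A\|$ is the spectral norm of a matrix. The vectors $\xi,\xi_1,\xi_2,\dots$ are $\mathcal N(0,I_k)$ and independent of each other and of everything else. $\Phi$ is the standard normal distribution function. $C$ is a finite constant that may change between occurrences. We write $a_T\asymp b_T$ if $a_T/b_T$ is bounded away from zero and infinity. The dimensions $k$ and $q$ and a rational level $\alpha\in(0,1/2)$ are fixed.

\section{Conditional testing in nonlinear moment models}\label{sec:setup}

\subsection{Setup and assumptions}

Let $X_1,\dots,X_T$ be i.i.d.\ copies of $X$, and let $\varphi(X,\theta)\in\R^k$ be a moment function, with $\theta\in\Theta=[0,1]^q$. A design $P$ specifies $\varphi$ and the law of $X$. Write
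\[
m(\theta)=\E\varphi(X,\theta),\qquad
\Sigma(\theta,\tilde\theta)=\mathrm{Cov}\big(\varphi(X,\theta),\varphi(X,\tilde\theta)\big),
\]
and $g_T(\theta)=T^{-1/2}\sum_{t=1}^T\varphi(X_t,\theta)$. For a given $\theta_0\in\Theta$ we test $H_0:m(\theta_0)=0$.

\begin{assumption}[Moments]\label{as:moments}
For all $\theta$, $\E|\varphi(X,\theta)|^3\le M$ and the smallest eigenvalue of $\Sigma(\theta,\theta)$ is at least $1/M$. Moreover, $m(\theta^*)=0$ for some $\theta^*\in\Theta$.
\end{assumption}

A map from $\Theta$ into a Banach space belongs to $\mathcal C^s(M)$ if its partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$, and those of the highest order are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $M$.

\begin{assumption}[Smoothness]\label{as:smooth}
For given $0<r\le s$: (i) $m\in\mathcal C^s(M)$; and (ii) the map $\theta\mapsto\varphi(X,\theta)-m(\theta)$, with values in $L^2$, belongs to $\mathcal C^r(M)$.
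\end{assumption}

Let $\mathcal P$ be the class of designs that satisfy both assumptions. The function $m$ may have many zeros and may be arbitrarily flat, so $\mathcal P$ includes strong, weak, and partial identification.

\begin{example}
Let $\varphi(X,\theta)=Zu(X,\theta)$ with a residual that is smooth in $\theta$, as in an Euler equation. Bounds on the second moments of the derivatives of $\varphi$ give Assumption \ref{as:smooth} with $r=s$. In the quantile IV model, $\varphi(X,\theta)=Z(1\{y\le D'\theta\}-\tau)$ is discontinuous. If $Z$ and $D$ are bounded and the density of $y$ given $(D,Z)$ is uniformly bounded and Lipschitz, the assumption holds with $r=1/2$ and $s=2$.
\end{example}

\subsection{The exact CLR test}

As in Andrews and Mikusheva (2016) and Moreira and Sharifvaghefi (2026), the exact test is defined in a Gaussian experiment.

\begin{assumption}[Gaussian Experiment]\label{as:gauss}
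We observe $g=\mu+G$ on a compact connected metric space $\Theta$ that contains $\theta_0$. The function $\mu$ is continuous, and $\mu(\theta^*)=0$ for some $\theta^*\in\Theta$. The process $G$ is centered Gaussian with continuous paths and known covariance function $\Sigma$, and each $\Sigma(\theta,\theta)$ is nonsingular.
\end{assumption}

The CU--GMM objective is $Q(\theta)=g(\theta)'\Sigma(\theta,\theta)^{-1}g(\theta)$, and $LR=Q(\theta_0)-\inf_\theta Q(\theta)$. With $\Sigma_0=\Sigma(\theta_0,\theta_0)$, define
\[
S=\Sigma_0^{-1/2}g(\theta_0),\qquad B(\theta)=\Sigma(\theta,\theta_0)\Sigma_0^{-1/2},\qquad h(\theta)=g(\theta)-B(\theta)S .
\]
Then $S$ is independent of $h$, and $S\sim\mathcal N(v,I_k)$ with $v=\Sigma_0^{-1/2}\mu(\theta_0)$. For a vector function $y$ and matrix functions $B$ and $W$, let
\begin{equation}\label{eq:F}
F(z;y,B,W)=|z|^2-\min\Big\{|z|^2,\ \inf_{\theta}\big|W(\theta)^{-1/2}\big(y(\theta)+B(\theta)z\big)\big|^2\Big\}.
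\end{equation}
We have $LR=f_h(S)$, where $f_h(z)=F(z;h,B,W)$ with $W(\theta)=\Sigma(\theta,\theta)$.

For any measurable $f:\R^k\to\R$, let $c_\alpha(f)=\min\{c:\Pr(f(\xi)>c)\le\alpha\}$. Let $\psi_f(z)$ equal one if $f(z)>c_\alpha(f)$ and zero if $f(z)<c_\alpha(f)$. At ties, let it equal a constant such that $\E\psi_f(\xi)=\alpha$. The exact CLR test is $\psi_{f_h}(S)$.

Each $P\in\mathcal P$ and each $T$ define a Gaussian experiment, with $\mu=\sqrt T\,m$ and the same $\Sigma$. It satisfies Assumption \ref{as:gauss} by Kolmogorov's continuity theorem. We denote the rejection probability of the exact CLR test in this experiment by $\beta_T(P)$. This is the power function that an implementation should reproduce.

\section{Numerical error and the power of the CLR test}\label{sec:stability}

The grid tests of Moreira and Sharifvaghefi (2026) fail because their conditional critical value collapses to zero. On a connected parameter space this can happen only in a trivial case.

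\begin{proposition}\label{prop:similar}
Suppose Assumption \ref{as:gauss} holds. Either $Q$ is almost surely constant on $\Theta$, or almost surely $c_\alpha(f_h)>0$ and $\Pr(f_h(\xi)=c_\alpha(f_h)\mid h)=0$. In the second case, the exact CLR test has conditional null rejection probability $\alpha$ without randomization.
\end{proposition}

The critical value can still be arbitrarily small, so a fixed numerical error can swamp the statistic. The next result shows that power is nevertheless stable, uniformly over experiments.

\begin{theorem}\label{thm:stability}
Suppose Assumption \ref{as:gauss} holds. Let $\tilde f_h(z)$ be a measurable function of $(h,z)$ such that
\begin{equation}\label{eq:error}
|\tilde f_h(z)-f_h(z)|\le\delta(1+|z|^2)\quad\text{for all } z\in\R^k .
\end{equation}
For every $\gamma\in(0,1)$ there is a constant $C$, depending only on $(k,\alpha,\gamma)$, such that
\[
\big|\E\psi_{\tilde f_h}(S)-\E\psi_{f_h}(S)\big|\le C\delta^\gamma .
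\]
\end{theorem}

Condition (\ref{eq:error}) holds for any routine that finds the minimum value of $Q$ to within $\delta(1+Q(\theta_0))$, both for the observed process and for the simulated ones.

The proof rests on three observations. Let $a(\theta)=\Sigma(\theta,\theta)^{-1/2}h(\theta)$ and $V(\theta)=\Sigma(\theta,\theta)^{-1/2}B(\theta)$, and define
\begin{align*}
\rho&=\min\Big\{1,\ \max_\theta\big(|a(\theta)|+\|I_k-V(\theta)'V(\theta)\|\big)\Big\},\\
\bar\rho&=\min\Big\{1,\ \max_\theta\big(|\E a(\theta)|+\|I_k-V(\theta)'V(\theta)\|\big)\Big\}.
\end{align*}
These measure how far the moments move away from their value at $\theta_0$. First, $f_h$ is convex and vanishes at the origin. An error $\delta$ therefore changes the decision with conditional probability at most about $\delta/c_\alpha(f_h)$. Second, the moments cannot move on a connected set without passing through intermediate values, and this forces $c_\alpha(f_h)$ to be at least a multiple of $\rho$. Third, the moments must move in order to vanish at $\theta^*$, so $\rho$ is rarely much smaller than $\min\{1,|v|\}$. The decision is thus fragile only when $v$ is small, and then every conditional test has power close to $\alpha$.

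\begin{example}
Let $k=1$ and let $G(\theta)$ be the same standard normal variable for all $\theta$.

(i) The exponent in Theorem \ref{thm:stability} cannot exceed one. Take $\Theta=[0,1]$, $\theta_0=0$, and $\mu(\theta)=\delta(1-\theta)$. The CLR test rejects when $S>\Phi^{-1}(1-\alpha)$, so its power exceeds $\alpha$ by an amount of order $\delta$. The function $\tilde f_h=0$ satisfies (\ref{eq:error}) and gives power $\alpha$.

(ii) Connectedness is needed. Let $\Theta$ have three points, the first being $\theta_0$, with $\mu=(4,0,4-\delta)$. Then $f_h(z)=\max\{0,8z-16,2\delta z-\delta^2\}$. Replacing $2\delta z$ by $-2\delta z$ gives a function that satisfies (\ref{eq:error}). For $\alpha=0.05$ and $\delta\to0$, the two powers converge to $\Phi(4-\Phi^{-1}(0.95))\approx0.991$ and $\Phi(2)\approx0.977$.
\end{example}

The same arguments justify $\beta_T(P)$ as a description of the CLR test computed from data. Unlike the uniform size result of Andrews and Mikusheva (2016), the next statement adds no positive constant to the critical value.

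\begin{corollary}\label{cor:feasible}
Let $P_T\in\mathcal P$. Suppose the data and the Gaussian experiment can be defined on one probability space so that $\sup_\theta|g_T-g|\to_p0$, and let $\widehat\Sigma$ be uniformly consistent for $\Sigma$. Suppose $\bar\rho$ is bounded away from zero, as it is whenever $|v|$ is. Then the CLR test computed from $(g_T,\widehat\Sigma)$ by exact minimization rejects with probability $\beta_T(P_T)+o(1)$.
\end{corollary}

\section{Multilevel approximation and computational cost}\label{sec:cost}

\subsection{The multilevel CLR test}

Theorem \ref{thm:stability} suggests that it is enough to approximate $g_T$ to a fixed accuracy. Its random part can be captured on a grid that does not grow with $T$. Its mean, $\sqrt T\,m$, needs a mesh of order $T^{-1/(2s)}$. However, the corrections that take an interpolant from one mesh to the next have small variance, so few observations are needed to estimate them.

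For $l\ge0$, split $\Theta$ into $2^{ql}$ congruent cubes, assigning boundary points so that the partitions are nested. Let $d=\lceil s\rceil-1$, and place a rescaled copy of one tensor grid of $(d+1)^q$ interior nodes in each cube. Let $\mathcal G_l$ be the set of these nodes. Let $\Pi_lu$ be the function that interpolates $u$ on $\mathcal G_l$ and is, on each cube, a polynomial of degree at most $d$ in each coordinate. Put $\Delta_l=\Pi_l-\Pi_{l-1}$. At a node $\vartheta\in\mathcal G_l$, computing $\Delta_l\varphi(X_t,\vartheta)$ takes at most $1+(d+1)^q$ evaluations of $\varphi$.

The test has three tuning constants: an integer base level $b$, a weight $\eta>0$, and a number of draws $J$ such that $\alpha(J+1)$ is an integer. Let $L=b+\lceil(\log_2T)/(2s)\rceil$, and for $b<l\le L$ let
\[
w_l=\min\{l^2,(L+1-l)^2,L\},\quad n_l=\lceil b^2w_l^24^{-rl}T\rceil,\quad H_l=8(q+1)l+1 .
\]
Fix $b_0\ge2$ such that $H_ll^74^{-rl}\le1/2$ for all $l>b_0$, and take $b\ge b_0$. Then $H_ln_l\le T/(2b)+H_L\le\lfloor T/b\rfloor$ for large $T$. We call the first $\lfloor T/b\rfloor$ observations the auxiliary sample, and the other $n$ the main sample.

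\medskip\noindent\emph{Step 1.} For each $b<l\le L$, divide the first $H_ln_l$ observations into $H_l$ blocks of size $n_l$. For each $\vartheta\in\mathcal G_l$, let $\widehat\Delta_l(\vartheta)$ be the coordinatewise median of the block means of $\Delta_l\varphi(X_t,\vartheta)$. This is the median-of-means estimator of Nemirovsky and Yudin (1983). Define
\[
\widehat D=\sum_{l=b+1}^L\Pi_l\widehat\Delta_l,\qquad \tilde\varphi(X,\theta)=\Pi_b\varphi(X,\theta)+\widehat D(\theta).
\]

\noindent\emph{Step 2.} Use only the main sample. Let $\widehat\Sigma_0$ and $\widehat\Sigma_{\theta\theta}$ be the centered sample variances of $\varphi(X_t,\theta_0)$ and $\tilde\varphi(X_t,\theta)$, and let $\widehat\Sigma_{\theta0}$ be the sample covariance of the latter with the former. Set
\begin{align*}
&\tilde g(\theta)=n^{-1/2}\textstyle\sum_t\tilde\varphi(X_t,\theta),\qquad \widehat S=\widehat\Sigma_0^{-1/2}n^{-1/2}\sum_t\varphi(X_t,\theta_0),\\
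&\widehat B(\theta)=\widehat\Sigma_{\theta0}\widehat\Sigma_0^{-1/2},\qquad \widehat W(\theta)=\widehat\Sigma_{\theta\theta}+I_k/b,\qquad \hat h=\tilde g-\widehat B\widehat S .
\end{align*}
If $\widehat\Sigma_0$ is singular, do not reject.

\medskip\noindent\emph{Step 3.} Let $\hat f(z)=F(z;\hat h,\widehat B,\widehat W)+\eta|z|^2$. Reject $H_0$ when
\begin{equation}\label{eq:rank}
\#\{j\le J:\hat f(\xi_j)\ge\hat f(\widehat S)\}<\alpha(J+1).
\end{equation}

On each cube of level $L$, the objective in Step 3 is a ratio of polynomials of bounded degree, so it can be minimized algebraically. Rule (\ref{eq:rank}) is a Monte Carlo test in the sense of Dwass (1957). Adding a multiple of the AR statistic is a familiar device (Andrews, 2016). Here it rules out ties even when the approximation is poor. As a result, similarity depends neither on smoothness nor on a good choice of the tuning constants.

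\begin{proposition}\label{prop:size}
Fix any $b\ge b_0$, $\eta$, and $J$ as above. The rejection probability of the multilevel CLR test converges to $\alpha$, uniformly over the designs that satisfy $H_0$ and Assumption \ref{as:moments}.
\end{proposition}

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there are $b$, $\eta$, and $J$, depending only on $(\varepsilon,\alpha,k,q,r,s,M)$, such that the multilevel CLR test satisfies
\[
\limsup_{T\to\infty}\ \sup_{P\in\mathcal P}\ \big|{\Pr}_P(\text{reject})-\beta_T(P)\big|\le\varepsilon .
\]
The number of evaluations of $\varphi$ is at most of the order given in (\ref{eq:cost}), and they involve $O(T^{q/(2s)})$ distinct values of $\theta$. The number of other operations is also at most of order (\ref{eq:cost}), when arithmetic operations and comparisons of real numbers, normal draws, and $k\times k$ matrix square roots have unit cost.
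\end{theorem}

The function $\tilde\varphi$ does not depend on $\theta_0$, so one approximation serves for all null values.

\begin{corollary}\label{cor:cs}
Replace $\varphi(X_t,\theta_0)$ by $\tilde\varphi(X_t,\theta_0)$ in Step 2. Then Theorem \ref{thm:upper} holds uniformly in $\theta_0\in\Theta$, and the same evaluations of $\varphi$ determine the whole confidence set of values that are not rejected.
\end{corollary}

\subsection{A lower bound for all search methods}

A \emph{black-box test} chooses pairs $(t,\theta)$ one at a time, receives $\varphi(X_t,\theta)$, and finally accepts or rejects. Each choice may depend measurably on earlier answers and on independent randomization. Let $N_T$ bound the number of queries, and let $K_T$ bound the number of distinct values of $\theta$ among them. Other computation is unrestricted. Grids, adaptive refinement, multi-start searches, and the multilevel test are all of this form. The proof below also allows each query to return the derivatives of $\varphi(X_t,\cdot)$ at $\theta$.

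Let $\beta_{AR}(\lambda)$ be the power of the level-$\alpha$ test that rejects for large $|S|^2$, when $|v|=\lambda$.

\begin{theorem}\label{thm:lower}
Let $M$ exceed a constant that depends only on $k$, and fix $\lambda>0$. Consider black-box tests whose asymptotic size over the null designs in $\mathcal P$ is at most $\alpha$. Suppose that
\[
N_T=o\big(T^{1+\max(q-2r,0)/(2s)}\big)\qquad\text{or}\qquad K_T=o\big(T^{q/(2s)}\big).
\]
Then there are designs $P_T\in\mathcal P$ with $|v|=\lambda$ such that
\[
\beta_T(P_T)\to\Phi\big(\lambda-\Phi^{-1}(1-\alpha)\big)\quad\text{and}\quad\limsup_{T\to\infty}{\Pr}_{P_T}(\text{reject})\le\beta_{AR}(\lambda).
\]
The same statement holds along any subsequence of sample sizes.
\end{theorem}

The first limit is the largest power that a test with conditional level $\alpha$ can have when $|v|=\lambda$. For $\alpha=0.05$ and $\lambda=1.8$, it exceeds $\beta_{AR}(\lambda)$ by more than $0.12$ for every $k$. The gap approaches $1-\alpha$ when $\lambda$, and then $k$, are taken large.

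Hence a valid $5\%$ black-box test that asymptotically never loses more than twelve percentage points to the CLR test must pay the cost (\ref{eq:cost}), up to its logarithmic factors. It must also visit order $T^{q/(2s)}$ parameter values, which matches Theorem \ref{thm:upper}. Linear cost is attainable when $r>q/2$ and unattainable when $r<q/2$. For the class with $q=r=s=2$, for example, a grid with mesh $T^{-1/2}$ costs order $T^2$, any search on the full-sample objective with this guarantee costs at least order $T^{3/2}$, and the multilevel test costs order $T$.

The proof hides $\theta^*$ in one of many small cubes. Only the moments in that cube tell the test in which direction to look for a violation of the null. The CLR test uses this information. A test that does not find the cube must guard against all directions.

\section{Conclusion}

With continuous moments on a compact connected parameter space, the Gaussian power of the CLR test is stable under numerical error, whatever the strength of identification. An implementation therefore need not attain the minimum of the original CU--GMM objective. For i.i.d.\ data and the smoothness classes studied here, a multilevel piecewise polynomial approximation preserves similarity and power, and no black-box test does so with a smaller cost exponent.

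These results concern rates in $T$. The constants grow at least exponentially with $q$ and have not been optimized, and we have not studied finite-sample performance. The tuning for power uses $r$, $s$, and $M$. Logarithmic gaps remain when $r\le q/2$, so we do not know whether linear cost is attainable at $r=q/2$. The lower bound does not apply to methods that exploit a particular functional form, as in linear IV. Theorem \ref{thm:stability} allows any covariance function, including those arising from dependent data, but the results on cost are proved only for independent observations.

\appendix
\section{Proofs for Section \ref{sec:stability}}

In this section, constants depend only on $(k,\alpha,\gamma)$. Let $\alpha'=(1+2\alpha)/4\in(\alpha,1/2)$. Let $\mathcal F$ be the set of convex functions $f:\R^k\to[0,\infty)$ with $f(0)=0$.

Suppose $W(\theta)-B(\theta)B(\theta)'$ is positive semidefinite for all $\theta$. Then $\|W^{-1/2}B\|\le1$, so each function $|z|^2-|W^{-1/2}(y+Bz)|^2$ is convex in $z$. Hence $F(\cdot\,;y,B,W)\in\mathcal F$, and $F(z)\le|z|^2$. This applies to $f_h$, because $\Sigma(\theta,\theta)-B(\theta)B(\theta)'=\mathrm{Var}\,h(\theta)$.

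We use $\Pr(|\xi|>x)\le2^{k/2}e^{-x^2/4}$ and the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:shift}
\Pr(\xi+u\in A)\le\Pr(\xi\in A)^{1/2}e^{|u|^2/2}.
\end{equation}

It is classical that a convex function of a Gaussian vector has no atom above its minimum; see Davydov, Lifshits, and Smorodina (1998). We need a quantitative version.

\begin{lemma}\label{lem:dilate}
For $f\in\mathcal F$, $u\in\R^k$, and $c,t>0$,
\[
\Pr\big(|f(\xi+u)-c|\le t\big)\le4(\sqrt{2k}+|u|)\,t/c .
\]
\end{lemma}

\begin{proof}
The bound exceeds one if $t>c/2$, so let $t\le c/2$. Put $A=\{f<c-t\}$ and $\tau_0=(c+t)/(c-t)$. Convexity gives $f(z/\tau)\le f(z)/\tau$ for $\tau\ge1$. Hence $\{f\le c+t\}\subset\tau A$ for every $\tau>\tau_0$. With $\phi_k$ the density of $\xi$, let
\[
p(\tau)=\Pr(\xi+u\in\tau A)=\int_A\tau^k\phi_k(\tau z-u)\,dz .
\]
Differentiating under the integral,
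\[
|p'(\tau)|=\tau^{-1}\big|\E\big[1\{\xi+u\in\tau A\}(k-|\xi|^2-u'\xi)\big]\big|\le\sqrt{2k}+|u| .
\]
The probability in the lemma is at most $p(\tau_0)-p(1)$, and $\tau_0-1\le4t/c$.
\end{proof}

\begin{lemma}\label{lem:connect}
Under Assumption \ref{as:gauss}, $c_{\alpha'}(f_h)\ge\kappa\rho$, where $\kappa>0$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Suppose $\rho>0$. Choose $y\in(0,1)$ with $2\Phi(-y)>2\alpha'$, and let $x=y^2\rho/4$. Put $A(\theta)=I_k-V(\theta)'V(\theta)$, which is positive semidefinite. The function $|a(\theta)|+\|A(\theta)\|$ is continuous, vanishes at $\theta_0$, and has maximum at least $\rho$. Since $\Theta$ is connected, it equals $x$ at some point. At that point,
\[
f_h(z)\ge z'Az-2a'Vz-x^2 ,
\]
and the singular values of $V$ are at least $\sqrt{1-x}\ge1/2$.

Either $\|A\|\ge x/2$, or $2|V'a|\ge|a|\ge x/2$. In both cases there is a unit vector $e$ such that
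\[
\xi'A\xi+2|a'V\xi|\ge(x/2)\min\{(e'\xi)^2,|e'\xi|\}.
\]
Given $h$, the left side therefore exceeds $xy^2/2$ with probability greater than $2\alpha'$. This event is invariant under $\xi\mapsto-\xi$, so its intersection with $\{a'V\xi\le0\}$ has probability greater than $\alpha'$. On the intersection, $f_h(\xi)>xy^2/2-x^2\ge y^4\rho/16$.
\end{proof}

\begin{lemma}\label{lem:small}
Under Assumption \ref{as:gauss}, $\bar\rho\ge\min\{1,|v|\}$. If $\bar\rho>0$, then $\Pr(\rho\le x)\le4x/\bar\rho$ for all $x>0$, and hence $\E\rho^{-\gamma}\le(4/\bar\rho)^\gamma/(1-\gamma)$.
\end{lemma}

\begin{proof}
Write $w(\theta)=\|I_k-V(\theta)'V(\theta)\|\in[0,1]$. At $\theta^*$ we have $\E a=-Vv$, so
\[
|\E a|+w\ge(1-w)|v|+w\ge\min\{1,|v|\}.
\]
For the second claim we may assume $x<\bar\rho/4$. Take $\theta$ with $|\E a(\theta)|+w(\theta)\ge\bar\rho$. If $w(\theta)>x$, then $\rho>x$ surely. Otherwise, the component of $a(\theta)$ along $\E a(\theta)$ is normal with mean at least $\bar\rho-x$. The event $\rho\le x$ requires it to lie in $[-x,x]$, at distance at least $\bar\rho/2$ from its mean. This is impossible if its variance is zero. For any positive variance, a normal density at distance $D$ from the mean is at most $1/(4D)$. The probability is therefore at most $x/\bar\rho$. The moment bound follows because $4\rho/\bar\rho$ stochastically dominates a uniform variable on $[0,1]$.
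\end{proof}

\begin{lemma}\label{lem:band}
Let $f\in\mathcal F$ satisfy $c_{\alpha'}(f)\ge y>0$. Let $t>0$, and let $R$ be such that $p=\Pr(|\xi|>R)<\min\{\alpha,\alpha'-\alpha\}$. There is a set $D$, depending only on $(f,R,t)$, with the following properties.

(i) For all $u$, $\Pr(\xi+u\in D)\le16(\sqrt{2k}+|u|)t/y+\sqrt{3p}\,e^{|u|^2/2}$.

(ii) Suppose $|\tilde f-f|\le t$ on the ball of radius $R$. If $z\notin D$ and $|x-f(z)|\le t$, then $x-c_\alpha(\tilde f)$ and $f(z)-c_\alpha(f)$ are nonzero and have the same sign. In particular, $\psi_{\tilde f}=\psi_f$ outside $D$.
\end{lemma}

\begin{proof}
Let $c^-=c_{\alpha+p}(f)$ and $c^+=c_{\alpha-p}(f)$, so that $y\le c^-\le c_\alpha(f)\le c^+$. Define
\[
D=\{|z|>R\}\cup\{c^--2t\le f\le c^++2t\}.
\]
This set is covered by $\{|f-c^-|\le2t\}$, $\{|f-c^+|\le2t\}$, and $\{|z|>R\}\cup\{c^-<f<c^+\}$. Lemma \ref{lem:dilate} applies to the first two. The third has standard normal probability at most $3p$, so (\ref{eq:shift}) completes (i).

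We have $\Pr(\tilde f(\xi)>c^++t)\le\Pr(f(\xi)>c^+)+p\le\alpha$. Likewise, $\Pr(f(\xi)>c_\alpha(\tilde f)+t)\le\alpha+p$. Hence $c^--t\le c_\alpha(\tilde f)\le c^++t$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:similar}]
If $\bar\rho=0$, each $V(\theta)$ is orthogonal, and $a(\theta)$ has mean zero and variance $I_k-VV'=0$. By continuity, $a\equiv0$ and $Q\equiv|S|^2$ almost surely. If $\bar\rho>0$, then $\rho>0$ almost surely by Lemma \ref{lem:small}. Lemma \ref{lem:connect} gives $c_\alpha(f_h)>0$, and Lemma \ref{lem:dilate} excludes an atom there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
It suffices to consider $\delta$ below a constant. Put $\ell=\log(1/\delta)$. If $v=0$, both tests reject with probability $\alpha$, so let $v\ne0$.

Suppose first that $|v|>\ell^{3/4}$. Both $f_h$ and $\tilde f_h$ are at most $2|z|^2+1$, so both critical values are bounded by a constant. Both statistics are at least $|S|^2/2-1-Q(\theta^*)$, and $Q(\theta^*)\sim\chi^2_k$. If $|S-v|\le|v|/4$ and $Q(\theta^*)\le|v|^2/16$, they are at least $7|v|^2/32-1$, and both tests reject. The complementary event has probability at most $Ce^{-\ell^{3/2}/64}\le C\delta$.

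Now let $|v|\le\ell^{3/4}$. Condition on $h$, and apply Lemma \ref{lem:band} to $f_h$ with $R=\ell$, $t=\delta(1+\ell^2)$, and $y=\kappa\rho$. The two tests agree outside $D$. Since $\rho\le1$, for $u\in\{0,v\}$ we have
\[
\Pr(\xi+u\in D\mid h)\le C\delta\ell^3/\rho+Ce^{-\ell^2/8+\ell^{3/2}/2}\le C\delta\ell^3/\rho .
\]
If $|v|\ge1$, then $\bar\rho=1$. Using $\min\{1,x\}\le x^\gamma$ and Lemma \ref{lem:small}, the difference in power is at most $C(\delta\ell^3)^\gamma\,\E\rho^{-\gamma}\le C(\delta\ell^3)^\gamma$.

If $|v|<1$, let $\Lambda=\exp(v'\xi-|v|^2/2)$. The inequality $|e^x-1|\le|x|e^{|x|}$ shows that the norm of $\Lambda-1$ in $L^{1/(1-\gamma)}$ is at most $C|v|$. Both tests have conditional level exactly $\alpha$. Thus, by H\"older's inequality, the absolute difference in conditional power is
\[
\big|\E\big[(\psi_{\tilde f_h}-\psi_{f_h})(\xi)(\Lambda-1)\mid h\big]\big|\le C|v|\,(\delta\ell^3/\rho)^\gamma .
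\]
By Lemma \ref{lem:small}, its expectation is at most $C|v|^{1-\gamma}(\delta\ell^3)^\gamma$.

In all cases the bound is $C(\delta\ell^3)^\gamma$. Applying it with $(1+\gamma)/2$ in place of $\gamma$ removes the logarithm.
\end{proof}

The next lemma is a variant of the Lipschitz property in Andrews and Mikusheva (2016). It allows a relative error in $y$.

\begin{lemma}\label{lem:perturb}
Consider sequences of random triples $(y,B,W)$ and $(\hat y,\widehat B,\widehat W)$. Suppose $\|B\|$, $\|W\|$, and $\|W^{-1}\|$ are bounded by a constant, and
\[
\sup_\theta\Big\{\|\widehat B-B\|+\|\widehat W-W\|+\frac{|\hat y-y|}{1+|y|}\Big\}\to_p0 .
\]
Then $F(\cdot\,;\hat y,\widehat B,\widehat W)-F(\cdot\,;y,B,W)\to_p0$ uniformly on bounded sets. If $z=O_p(1)$ and $\hat z-z\to_p0$, then $F(\hat z;\hat y,\widehat B,\widehat W)-F(z;y,B,W)\to_p0$.
\end{lemma}

\begin{proof}
Let $u=W^{-1/2}(y+Bz)$ and $\hat u=\widehat W^{-1/2}(\hat y+\widehat B\hat z)$, where $\hat z=z$ for the first claim. The norm $|y|$ is at most a constant times $|u|+|z|$. Hence $|\hat u-u|\le o_p(1)(1+|u|)$, uniformly in $\theta$ and in bounded $z$. It follows that $\min\{|\hat z|,\inf_\theta|\hat u|\}-\min\{|z|,\inf_\theta|u|\}\to_p0$ with the same uniformity. Now use (\ref{eq:F}).
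\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:feasible}]
Let $\bar S$ and $\bar f$ be the versions of $S$ and $f_h$ computed from $(g_T,\widehat\Sigma)$. Passing to subsequences, assume that $v$ is bounded or that $|v|\to\infty$. In the second case both critical values are bounded, both objectives are $O_p(1)$ at $\theta^*$, and both diverge at $\theta_0$. Both tests then reject with probability tending to one.

In the first case, Lemma \ref{lem:perturb} gives $\bar f-f_h\to_p0$ uniformly on bounded sets, and $\bar f(\bar S)-f_h(S)\to_p0$. Fix $R$ and $t$, and apply Lemma \ref{lem:band} with $y=\kappa\rho$. The decisions differ with probability at most $\Pr(S\in D)+o(1)$. By Lemma \ref{lem:small}, $1/\rho=O_p(1)$, so $\Pr(S\in D)$ is arbitrarily small for large $R$ and small $t$.
\end{proof}

\section{Proofs for Section \ref{sec:cost}}

Constants $C$ may now depend on $(k,q,r,s,M)$, but not on $b$, $T$, $\theta_0$, or the design.

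\begin{lemma}\label{lem:rank}
Fix $\eta$ and $J$. Consider sequences of random $f\in\mathcal F$ with $f(z)\ge\eta|z|^2$, and of $S\sim\mathcal N(v,I_k)$, with $(f,S)$ independent of $(\xi_1,\dots,\xi_J)$. Suppose $\hat f(\widehat S)-f(S)\to_p0$ and $\hat f(\xi_j)-f(\xi_j)\to_p0$ for each $j$. Then, with probability tending to one, rule (\ref{eq:rank}) gives the same decision for $(\hat f,\widehat S)$ and $(f,S)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:dilate} given $(f,S)$, with $c=f(S)$. This yields
\[
\Pr\big(|f(\xi_j)-f(S)|\le t\big)\le\E\min\{1,Ct/(\eta|S|^2)\}.
\]
The density of $S$ is at most one, so the bound tends to zero with $t$, uniformly along the sequence. All $J$ comparisons therefore agree with probability tending to one.
\end{proof}

\noindent\textbf{A coupling.} Fix $b$. For $\vartheta$ in the finite set $\mathcal G_b\cup\{\theta_0\}$, let $Y(\vartheta)=n^{-1/2}\sum_t(\varphi(X_t,\vartheta)-m(\vartheta))$, where the sum runs over the main sample. Third moments are bounded under Assumption \ref{as:moments}. Hence the sample covariances at these points are consistent, uniformly in the design and in $\theta_0$. By Lyapunov's theorem along subsequences, the Prokhorov distance between the law of $Y$ and the centered normal law with the same covariance also tends to zero uniformly.

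By Strassen's theorem (Dudley, 2002, Theorem 11.6.2), laws at Prokhorov distance less than $\epsilon$ can be coupled to differ by more than $\epsilon$ with probability at most $\epsilon$. We can therefore construct a centered Gaussian $G$ with covariance $\Sigma$ on this finite set such that $\max_\vartheta|Y-G|\to_p0$ uniformly. The construction uses only the main sample and independent randomization. Thus $G$ and the main sample are jointly independent of $\widehat D$ and the draws $\xi_j$.

\begin{proof}[Proof of Proposition \ref{prop:size}]
Take any sequence of null designs and use the coupling. Define
\begin{align*}
&S=\Sigma_0^{-1/2}G(\theta_0),\qquad B^\circ(\theta)=\mathrm{Cov}(\Pi_bG(\theta),S),\\
&W^\circ(\theta)=\mathrm{Var}(\Pi_bG(\theta))+I_k/b,\qquad y^\circ=\sqrt n(\Pi_bm+\widehat D)+\Pi_bG-B^\circ S .
\end{align*}
Then $S\sim\mathcal N(0,I_k)$ is independent of $y^\circ$, and $f^\circ(z)=F(z;y^\circ,B^\circ,W^\circ)+\eta|z|^2$ belongs to $\mathcal F$. Given $y^\circ$, the variables $f^\circ(S),f^\circ(\xi_1),\dots,f^\circ(\xi_J)$ are i.i.d. They are almost surely positive, and have no atoms by Lemma \ref{lem:dilate}. Rule (\ref{eq:rank}) applied to them rejects with probability exactly $\alpha$.

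The differences $\widehat S-S$, $\widehat B-B^\circ$, and $\widehat W-W^\circ$ tend to zero in probability, uniformly in $\theta$. So does
\[
\hat h-y^\circ=\Pi_b(Y-G)-(\widehat B\widehat S-B^\circ S).
\]
Lemmas \ref{lem:perturb} and \ref{lem:rank} complete the proof.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $P\in\mathcal P$ and $b\ge b_0$, and let $T$ be large enough for Step 1 to be defined. Write $\bar\varphi=\varphi-m$, and let $G$ be the Gaussian process with covariance $\Sigma$.

(i) For all $l$, $\sup_\theta|m-\Pi_lm|\le C2^{-sl}$ and $\sup_\theta\E|\bar\varphi-\Pi_l\bar\varphi|^2\le C4^{-rl}$.

(ii) $\E\sup_\theta|G|\le C$ and $\E\sup_\theta|G-\Pi_bG|\le C\sqrt b\,2^{-rb}$.

(iii) With probability at least $1-C2^{-b}$, $\sqrt T\sup_\theta|\Pi_bm+\widehat D-m|\le C/b$.
\end{lemma}

\begin{proof}
The value $\Pi_lu(\theta)$ is a linear combination of the values of $u$ at the nodes in the cube containing $\theta$. The absolute values of the weights sum to at most $C$, and polynomials of degree at most $d$ are reproduced. Subtracting a Taylor polynomial on each cube, in $\R^k$ or in $L^2$, gives (i).

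By (i), each coordinate of $\Delta_l\varphi(X,\vartheta)$ has standard deviation at most $\sigma_l=C2^{-rl}$. The same is true of $\Delta_lG(\vartheta)$. Since $\Delta_l=\Pi_l\Delta_l$ and there are $C2^{ql}$ nodes, the Gaussian maximal inequality gives $\E\sup_\theta|\Delta_lG|\le C\sqrt l\,2^{-rl}$. Continuity of $G$ implies $\Pi_lG\to G$ uniformly. Summing over $l$ gives (ii).

By Chebyshev's inequality, a coordinate of a block mean is within $2\sigma_l/\sqrt{n_l}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-H_l/8}\le2^{-(q+1)l}$. A union bound over coordinates, nodes, and levels $l>b$ gives total failure probability at most $C2^{-b}$. Outside this event,
\[
\sqrt T\sup_\theta\big|\widehat D-(\Pi_Lm-\Pi_bm)\big|\le C\sum_{l=b+1}^L\frac{\sqrt T\,2^{-rl}}{\sqrt{n_l}}\le\frac Cb\sum_{l=b+1}^L\frac1{w_l}.
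\]
The last sum is at most $\pi^2/3+1$. Finally, $\sqrt T\sup_\theta|m-\Pi_Lm|\le C2^{-sb}\le C/b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:cs}]
In the Gaussian experiment, let $f_\eta(z)=f_h(z)+\eta|z|^2$. Let $\beta^\eta$ be the power of $\psi_{f_\eta}(S)$, and let $\beta^{\eta,J}$ be the power of rule (\ref{eq:rank}) applied to $(f_\eta,S)$. We choose $\eta$, $J$, and $b$ in turn, so that each contributes an error of at most $\varepsilon/3$. All bounds are uniform in $\theta_0$.

\emph{Choice of $\eta$.} Theorem \ref{thm:stability} gives $|\beta^\eta-\beta_T(P)|\le C\eta^{1/2}$, with a constant that depends only on $k$ and $\alpha$.

\emph{Choice of $J$.} Let $U=\Pr(f_\eta(\xi)\ge f_\eta(S)\mid h,S)$. Given $h$, the law of $f_\eta(\xi)$ has no atoms. Hence $U$ is uniform if $S$ is standard normal, and $\psi_{f_\eta}(S)=1\{U<\alpha\}$ almost surely. Rule (\ref{eq:rank}) rejects when a binomial$(J,U)$ variable is below $\alpha(J+1)$. For standard normal $S$, the two decisions thus differ with a probability $e_J$ that does not depend on $h$ and tends to zero. By (\ref{eq:shift}), $|\beta^{\eta,J}-\beta^\eta|\le\sqrt{e_J}\,e^{|v|^2/2}$.

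To handle large $v$, note that $\eta|z|^2\le f_\eta(z)\le(1+\eta)|z|^2$. Markov's inequality gives $U\le k(1+\eta)/(\eta|S|^2)$, and also shows that each test accepts with probability at most $\E\min\{1,U/\alpha\}$. This tends to zero as $|v|\to\infty$, uniformly in $J$ and in the experiment. Therefore $\beta^{\eta,J}-\beta^\eta\to0$ uniformly as $J\to\infty$.

\emph{Choice of $b$.} We claim that
\begin{equation}\label{eq:claim}
\lim_{b\to\infty}\limsup_{T\to\infty}\sup_{P,\theta_0}\big|{\Pr}_P(\text{reject})-\beta^{\eta,J}\big|=0 .
\end{equation}
Suppose not. Then there are $\epsilon>0$ and $b_i\to\infty$ such that, for each $i$, the supremum exceeds $\epsilon$ for arbitrarily large $T$. Choose such a $T_i\ge i$, and a design and null value at which the difference exceeds $\epsilon$. We take $T_i$ so large that Lemma \ref{lem:interp} applies and that, with probability at least $1-1/i$, all coupling errors and sample covariance errors on $\mathcal G_{b_i}\cup\{\theta_0\}$ are below $1/i$. Extend $G$ to $\Theta$ by drawing from its conditional law, and put $g=\sqrt T\,m+G$. All limits below are as $i\to\infty$.

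We have $\tilde g=\sqrt n(\Pi_bm+\widehat D)+\Pi_bY$, and the interpolation weights are bounded independently of $b$. Lemma \ref{lem:interp} therefore gives, uniformly in $\theta$,
\[
\tilde g-\sqrt n\,m-G\to_p0,\qquad \widehat B-B\to_p0,\qquad \widehat W(\theta)-\Sigma(\theta,\theta)\to_p0,
\]
and $\widehat\Sigma_0-\Sigma_0\to_p0$. Also $n/T\to1$, $\sqrt T|m|\le|g|+|G|$, and $\sup_\theta|G|=O_p(1)$. Hence
\[
\sup_\theta\frac{|\tilde g-g|}{1+|g|}\to_p0,\qquad\frac{|\widehat S-S|}{1+|S|}\to_p0 .
\]
These statements hold whether Step 2 uses $\varphi(X_t,\theta_0)$ or $\tilde\varphi(X_t,\theta_0)$.

Pass to a subsequence on which $v$ is bounded or $|v|\to\infty$. If $v$ is bounded, then $S=O_p(1)$ and $\sup_\theta|\hat h-h|/(1+|h|)\to_p0$. By Lemmas \ref{lem:perturb} and \ref{lem:rank}, the decisions based on $(\hat f,\widehat S)$ and $(f_\eta,S)$ agree with probability tending to one. If $|v|\to\infty$, both rules reject with probability tending to one, because $\hat f$ and $f_\eta$ lie between $\eta|z|^2$ and $(1+\eta)|z|^2$. Either case is a contradiction, which proves (\ref{eq:claim}).

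\emph{Number of evaluations.} Now $b$ and $J$ are fixed, and implied constants may depend on them. Step 2 uses $O(T)$ evaluations. For $l\le L$ we have $T4^{-rl}\ge T4^{-sL}\ge4^{-s(b+1)}$, so rounding $n_l$ upward costs only a constant factor. Step 1 therefore uses
\[
O\Big(\sum_{l=b+1}^L2^{ql}H_ln_l\Big)=O\Big(T\sum_{l=b+1}^L2^{(q-2r)l}\,l\,w_l^2\Big)
\]
evaluations. If $r>q/2$, then $w_l\le l^2$ shows that the last sum is bounded. If $r=q/2$, then $w_l\le L$ bounds it by $L^4$. If $r<q/2$, then $w_l\le(L+1-l)^2$ shows that it is $O(L2^{(q-2r)L})$. Since $2^L\asymp T^{1/(2s)}$, we obtain (\ref{eq:cost}). The number of nodes is $O(2^{qL})=O(T^{q/(2s)})$. In the version of Corollary \ref{cor:cs}, no evaluation depends on $\theta_0$.

\emph{Other operations.} Means, medians, and covariances take time proportional to the number of evaluations. The polynomial pieces of $\widehat D$ are obtained level by level in $O(2^{qL})$ operations. On each cube of level $L$, the objective in (\ref{eq:F}) is a ratio of polynomials whose degrees are bounded in terms of $(k,q,s)$. Its denominator is $\det\widehat W(\theta)>0$.

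Rule (\ref{eq:rank}) requires $O(2^{qL})$ comparisons, each between the infima of two such functions over cubes, possibly shifted by constants. Each comparison is a first-order formula of fixed form in the coefficients. By the Tarski--Seidenberg theorem (Basu, Pollack, and Roy, 2006), it is equivalent to a fixed Boolean combination of polynomial inequalities in those coefficients, and so takes $O(1)$ operations. Because $r\le s$, the total $O(T^{q/(2s)})$ is within the order (\ref{eq:cost}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The designs.} Divide $\Theta$ into cubes of side $w=1/\lfloor c_1T^{1/(2s)}\rfloor$. Number those that do not contain $\theta_0$ by $j=1,\dots,I$, so that $I\asymp T^{q/(2s)}$. Fix an infinitely differentiable function $\omega:[0,1]^q\to[0,1]$ with support in the interior and maximum one. Let $\omega_j$ be its rescaled copy on cube $j$, extended by zero. Put $\sigma=c_2w^r$, $X=(U_0,\dots,U_I)$, and
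\[
\varphi(X,\theta)=U_0+\sum_{j=1}^I\omega_j(\theta)U_j .
\]
Under $P_{v,i}$, for $|v|\le\lambda$ and $0\le i\le I$, the components of $X$ are independent, with
\[
U_0\sim\mathcal N(v/\sqrt T,I_k),\qquad U_j\sim\mathcal N\big(-1\{j=i\}\,v/\sqrt T,\ \sigma^2I_k\big),\quad j\ge1 .
\]
For $i\ge1$ we have $m=(1-\omega_i)v/\sqrt T$, which vanishes where $\omega_i=1$. Its H\"older norm of order $s$ is at most $C\lambda T^{-1/2}w^{-s}\le C\lambda c_1^s$. The centered sum $\sum_j\omega_j(U_j-\E U_j)$ has H\"older norm of order $r$ in $L^2$ at most $C\sigma w^{-r}=Cc_2$. Choose $c_1$ and $c_2$ so that both bounds are at most one.

The variance of $\varphi(X,\theta)$ lies between $I_k$ and $2I_k$ for large $T$. Hence $P_{v,i}\in\mathcal P$ for $i\ge1$ and large $T$, once $M$ exceeds a constant that depends only on $k$. Likewise, $P_{0,0}$ is a null design in $\mathcal P$. The laws $P_{v,0}$ with $v\ne0$ serve only for comparison.

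\emph{Power of the CLR test.} Let $|v|=\lambda$ and $i\ge1$. In the Gaussian experiment of $P_{v,i}$ we have $B=I_k$, $\Sigma(\theta,\theta)\to I_k$ uniformly, and
\[
h=-v\,\omega_i+\sigma\sum_j\omega_j\zeta_j,
\]
where the $\zeta_j$ are independent standard normal vectors. The last term is $O_p(\sigma\sqrt{\log T})=o_p(1)$ uniformly in $\theta$. By Lemma \ref{lem:perturb}, $f_h-f^\circ\to_p0$ uniformly on bounded sets, where
\[
f^\circ(z)=\max_{0\le\tau\le1}\big(2\tau v'z-\tau^2\lambda^2\big).
\]
This function belongs to $\mathcal F$. It is zero when $v'z\le0$ and strictly increasing in $v'z$ otherwise. Thus $c_{\alpha'}(f^\circ)$ is a positive number that does not depend on the direction of $v$, and $\psi_{f^\circ}$ rejects when $v'z/\lambda>\Phi^{-1}(1-\alpha)$. Apply Lemma \ref{lem:band} to $f^\circ$, with $R$ large and $t$ small. It follows that $\beta_T(P_{v,i})\to\Phi(\lambda-\Phi^{-1}(1-\alpha))$ along every sequence of such $v$ and $i$.

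\emph{Choice of the direction.} The likelihood ratio of the full sample under $P_{v,0}$ against $P_{0,0}$ is $\exp(v'\bar U-\lambda^2/2)$, where $\bar U=T^{-1/2}\sum_tU_{0t}$. Its average over the sphere $|v|=\lambda$ is increasing in $|\bar U|$. The given test rejects with probability at most $\alpha+o(1)$ under $P_{0,0}$. By the Neyman--Pearson lemma, its average rejection probability under the laws $P_{v,0}$ is at most $\beta_{AR}(\lambda)+o(1)$. Choose $v=v_T$ on the sphere such that
\begin{equation}\label{eq:ar}
{\Pr}_{P_{v,0}}(\text{reject})\le\beta_{AR}(\lambda)+o(1).
\end{equation}

\emph{Choice of the cube.} Give the test more information by revealing $U_{0t}$ at every query $(t,\theta)$, and also $U_{jt}$ if $\theta$ lies in cube $j$. Let $\mathcal L_i$ be the law, under $P_{v,i}$, of the randomization and the sequence of queries and answers. The laws $P_{v,0}$ and $P_{v,i}$ differ only in the mean of $U_i$.

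Suppose $K_T=o(T^{q/(2s)})$. The laws $\mathcal L_0$ and $\mathcal L_i$ coincide on the event that cube $i$ is never queried. Their total variation distance is thus at most the probability under $\mathcal L_0$ that it is queried. These probabilities sum to at most $K_T$, so for some $i$ the distance is at most $K_T/I\to0$.

Suppose instead that the condition on $N_T$ holds and $r\le q/2$. Let $N_{T,i}$ be the number of distinct observations $t$ for which $U_{it}$ is revealed. Repeated queries reveal nothing new, so the chain rule for Kullback--Leibler divergence gives
\[
\mathrm{KL}(\mathcal L_0\,\|\,\mathcal L_i)=\frac{\lambda^2}{2T\sigma^2}\,\E_{\mathcal L_0}N_{T,i}.
\]
Since $\sum_iN_{T,i}\le N_T$, for some $i$ this is at most $\lambda^2N_T/(2T\sigma^2I)$. This bound tends to zero, because $T\sigma^2I\asymp T^{1+(q-2r)/(2s)}$. By Pinsker's inequality, the total variation distance again tends to zero. In both cases, (\ref{eq:ar}) proves the theorem with $P_T=P_{v,i}$.

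It remains to consider $r>q/2$ and $N_T=o(T)$. Take $P_T=P_{v,1}$, and let $P_T'$ be the same design with the mean of $U_0$ set to zero. Under $P_T'$ we have $m=-\omega_1v/\sqrt T$, so it is a null design in $\mathcal P$. Reveal all of $X_t$ whenever observation $t$ is queried. The divergence between the two laws of the queries and answers is at most $\lambda^2N_T/(2T)\to0$. The rejection probability under $P_T$ is therefore at most $\alpha+o(1)\le\beta_{AR}(\lambda)+o(1)$.

Every step applies equally along a subsequence.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andrews, D. W. K., M. J. Moreira, and J. H. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. \emph{Econometrica} 74, 715--752.

Andrews, I. (2016). Conditional linear combination tests for weakly identified models. \emph{Econometrica} 84, 2155--2182.

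Andrews, I. and A. Mikusheva (2016). Conditional inference with a functional nuisance parameter. \emph{Econometrica} 84, 1571--1612.

Basu, S., R. Pollack, and M.-F. Roy (2006). \emph{Algorithms in Real Algebraic Geometry} (2nd ed.). Springer.

Chen, X., M. S. Kim, S. Lee, M. H. Seo, M. Song, and L. Zhong (2025). SLIM: Stochastic learning and inference in nonlinear GMM models. arXiv:2510.20996.

Davydov, Yu. A., M. A. Lifshits, and N. V. Smorodina (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

Dudley, R. M. (2002). \emph{Real Analysis and Probability}. Cambridge University Press.

Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. \emph{Annals of Mathematical Statistics} 28, 181--187.

Forneron, J.-J. (2023). Noisy, non-smooth, non-convex estimation of moment condition models. arXiv:2301.07196.

Heinrich, S. and E. Sindambiwe (1999). Monte Carlo complexity of parametric integration. \emph{Journal of Complexity} 15, 317--341.

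Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 1027--1048.

Moreira, M. J., W. K. Newey, and M. Sharifvaghefi (2026). An algebraic approach to continuously updating GMM: Estimation and inference. arXiv:2609.36445.

Moreira, M. J. and M. Sharifvaghefi (2026). Properties of the conditional likelihood ratio test under discrete approximation. arXiv:2607.04380.

Nemirovsky, A. S. and D. B. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Schlemper, G. and M. J. Moreira (2026). Confidence sets under weak identification: Theory and practice. arXiv:2604.04279.

Stock, J. H. and J. H. Wright (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.

\endgroup
\end{document}
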